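# Transfer from Pre-trained Representations without their Heads: Minimax Rates for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Diggavi study few-shot linear regression from $m$ pre-trained $k$-dimensional representations, used without the source data or the output heads, when the source tasks span an unknown $l$-dimensional subspace. With $n$ target samples and noise variance $\sigma^2$, their excess risk is of order $\sigma^2q/n$. Here $q$ is the dimension of the joint span of the representations, and it can reach $l+m(k-1)$ even when the sources are perfectly trained. We show that for perfectly trained sources with generic tasks the minimax rate is $\sigma^2q^*/n$, where
$$q^*=l+\frac{m(k-1)}{m-l+1}.$$
The effective dimension thus falls from $kl$ at $m=l$ to order $k+l$ at $m=2l$. The upper and lower bounds match up to universal constants. Estimators that are affine in the labels, including linear probing followed by fine-tuning, cannot improve on $kl$ for any $m$. We also prove an upper bound, with a logarithmic loss, for sources trained on finitely many samples.

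## 1 Introduction

Pre-trained models are often released as feature extractors: the output head is removed and the training data stay with their owner. Singh and Diggavi [1] proposed a linear model for transfer from several such extractors. Each of $m$ sources fits a predictor $x\mapsto x^\top Ba$, with representation $B\in\mathbb R^{d\times k}$ and head $a\in\mathbb R^k$. The true source tasks span an $l$-dimensional subspace $\mathcal V$. A target task near $\mathcal V$ must then be learned from $n\ll d$ samples and the fitted representations.

Their method regresses on the joint column span of the representations and then fine-tunes. If that span has dimension $q$, the regression has excess risk of order $\sigma^2q/n$, plus approximation terms.

However, one regression task determines only one direction of a representation. The training objective leaves the other $k-1$ directions free, and without the head the learner cannot tell which direction matters. So $q$ can grow linearly in $m$, and adding models weakens the guarantee. With perfectly trained sources, keeping only $l$ models with independent tasks reduces the dimension to $kl$. A learner who had the heads would pay only $l$.

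Without the heads, the learner knows only that $\mathcal V$ meets each of $m$ given subspaces. This can leave a continuum of candidates for $\mathcal V$, spanning $kl$ dimensions, however large $m$ is. We determine how much can still be learned.

**Key Contributions:** For $m\ge l$, define
$$q^*=l+\frac{m(k-1)}{m-l+1}=k+l-1+\frac{(k-1)(l-1)}{m-l+1}.\tag{1}$$

- For perfectly trained sources with generic tasks, $q$ can be replaced by $q^*$, however each source chooses its free directions (Theorem 1). The bound has no logarithmic factor and needs no bound on norms or condition numbers.
- No estimator does better. The problem is at least as hard as ordinary regression in dimension $\min\{d,\lfloor q^*\rfloor\}$ (Theorem 2).
- The improvement from $kl$ to $q^*$ requires a nonlinear estimator, and it is impossible under the usual task diversity condition alone (Proposition 1).
- With finite source samples, $O(l)$ representations give dimension $k+l$ up to a logarithm when the target and source tasks share a distribution (Theorem 3).

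The results are statistical. Our estimators do not run in polynomial time, and we have not optimized constants.

### 1.1 Related Work

The closest work is [1]. Rates for learning a shared subspace from the source *data* are given in [2, 3] and sharpened in [4, 5]. The spectral method of [6] and the method of [7] combine complete fitted predictors, so they need the heads. Generalized canonical correlation analysis [8] does work from subspaces, but it assumes that each contains the whole common subspace. Here each may contain a single line of it. Our problem can also be treated as block-sparse regression [9] with $l$ active blocks of size $k$, which again costs at least $kl$. We know of no earlier bound below $kl$ for arbitrary free directions, and of no lower bound that captures the dependence on $m$.

Several of our tools are borrowed. The upper bounds are motivated by the entropy inequality $H(Z)\le H(Z|X)+H(Z|Y)+I(X;Y)$, familiar from the study of common information (see [10]). The principle that a set is small when its tensor powers span few dimensions appears in Barvinok [11] and in Diakonikolas and Kane [12]. Our Lemma 3 is an application of Barvinok's moment argument. Theorem 3 uses Jeffrey's conditioning rule and the progressive mixture argument of [13]. The rescaling of a prior in Theorem 2 is a standard local asymptotic device (compare [14]). The new steps are the construction of a small set containing $\mathcal V$ and the hard instance that matches it.

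### 1.2 Paper Organization

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, which are proved in Sections 5–7. Section 8 concludes.

## 2 Problem Setup and Notation

**Notation:** We write $\mathcal C(B)$ for the column space of $B$, $B^\dagger$ for its pseudo-inverse, and $\|u\|_S^2=u^\top Su$. For a set $Z\subseteq\mathbb R^d$, let
$$Z^{[t]}=\operatorname{span}\{u^{\otimes t}:u\in Z\}.$$
The letter $C$ denotes a sufficiently large universal constant, and $\lesssim$ and $\asymp$ hide universal constants.

**Setup:** The source parameters $\theta_1,\dots,\theta_m$ lie in an unknown $l$-dimensional subspace $\mathcal V\subseteq\mathbb R^d$. We write $\theta_i=Vw_i$, where the columns of $V$ are an orthonormal basis of $\mathcal V$. Throughout, $m\ge l$, $d\ge\max\{k,l\}$, and $l$ and $\sigma$ are known.

Source $i$ has $n_S$ samples $y_i=X_i\theta_i+z_i$. As in [1], it minimizes $\|y_i-X_iBa\|^2$ over $B\in\mathbb R^{d\times k}$ and $a\in\mathbb R^k$. If $X_i$ has full column rank and $\hat\theta_i=X_i^\dagger y_i$, then $\hat B_i$ is part of a minimizer exactly when
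$$\hat\theta_i\in\mathcal C(\hat B_i).\tag{2}$$
We call the sources *exact* if $\hat\theta_i=\theta_i$. This is the case for noiseless source labels, or for $n_S=\infty$.

The learner receives $\hat B_1,\dots,\hat B_m$ and a target sample $y=X\theta_T+z$, where $z\sim N(0,\sigma^2I_n)$. The rows of $X$ are i.i.d. with unknown covariance $\Sigma$. The design $X$ and the noise $z$ are independent of each other and of everything else. The excess risk is
$$\operatorname{EER}(\hat\theta)=\|\hat\theta-\theta_T\|_\Sigma^2 .$$

## 3 Learning from Representations without Heads

The method has two stages. Stage 1 builds a nonlinear candidate set $Z$ from the representations. Stage 2 fits the target sample over $Z$.

The following count motivates Stage 1. The first $l$ representations determine $\mathcal V$ up to $kl$ unknown numbers, namely their heads. So $J$ further tasks have $kl+Jl$ degrees of freedom together, or $l+kl/J$ each. Seeing a representation in place of its task loses at most $k$ of these. At some step, therefore, the next task should be confined to a set of dimension about $k+l+kl/J$. A set that contains a generic next task must contain all of $\mathcal V$.

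### 3.1 Stage 1 for exact sources

Put $t=\lceil q^*\rceil$, $J=\min\{m-l+1,\,l\}$ and $\mathcal T=(\mathbb R^d)^{\otimes t}$. Let $\mathcal H_1\subseteq\mathcal T^{\otimes J}$ be the span of the tensors
$$u_1^{\otimes t}\otimes\cdots\otimes u_J^{\otimes t},\qquad u_1,\dots,u_J\in\operatorname{span}\{\hat B_1a_1,\dots,\hat B_la_l\},\tag{3}$$
taken over all $a_1,\dots,a_l\in\mathbb R^k$.

For $j=1,\dots,J$, view $\mathcal H_j$ as a subspace of $\mathcal T\otimes\mathcal F_j$, where $\mathcal F_j=\mathcal T^{\otimes(J-j)}$ and $\mathcal F_J=\mathbb R$. Perform two steps.

1. Choose a subspace $\mathcal E_j\subseteq\mathcal T$ that maximizes, over subspaces $\mathcal E$,
$$\dim\big(\mathcal H_j\cap(\mathcal E\otimes\mathcal F_j)\big)-2^{-9t}\dim\mathcal H_j\,\dim\mathcal E .$$
If $\mathcal H_j=0$, take $\mathcal E_j=0$.
2. If $j<J$, put $\mathcal P_j=\mathcal C(\hat B_{l+j})^{[t]}$ and
$$\mathcal H_{j+1}=\operatorname{span}\{f\in\mathcal F_j:\ x\otimes f\in\mathcal H_j\text{ for some }x\in\mathcal P_j\setminus\mathcal E_j\}.\tag{4}$$

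The output is
$$Z=\{\theta\in\mathbb R^d:\ \theta^{\otimes t}\in\mathcal E_1+\dots+\mathcal E_J\}.$$
This uses at most $2l-1$ representations. All the conditions are semialgebraic, so the choices can be made measurably.

### 3.2 Stage 1 for noisy sources

This version has parameters $s\in\{l,\dots,m\}$, $h>0$, $\gamma>0$ and $N\in\mathbb N$. Replace each $\hat B_i$ by $k$ orthonormal columns whose span contains $\mathcal C(\hat B_i)$. Let $\psi_p$ be the probability distribution on $h\mathbb Z^p$ with
$$\psi_p(b)\propto\prod_{j=1}^p(1+|b_j|/h)^{-2}.$$

We maintain a distribution $\mu_i$ over guesses $U\in\mathbb R^{d\times s}$ for the first $s$ tasks. Initially, $\mu_s$ is the law of $[\hat B_1b_1,\dots,\hat B_sb_s]$ for independent $b_j\sim\psi_k$. Define
$$K(u\mid U)=\sum_\beta\psi_s(\beta)\,e^{-\|u-U\beta\|/\gamma},\qquad p_i(u)=\sum_U\mu_i(U)\,K(u\mid U).$$
For $i=s+1,\dots,m$, guess the head of source $i$, condition on the guess, and average over guesses:
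$$\mu_i(U)=\sum_b\psi_k(b)\,\frac{\mu_{i-1}(U)\,K(\hat B_ib\mid U)}{p_{i-1}(\hat B_ib)}.\tag{5}$$
Each $\mu_i$ is a probability distribution. Let $\pi$ be the law of $U\beta$, where $i$ is uniform on $\{s,\dots,m\}$, $U\sim\mu_i$ and, independently, $\beta\sim\psi_s$. The output $Z$ consists of $N$ independent draws from $\pi$.

### 3.3 Stage 2: Fitting the target

Return any $\hat\theta\in Z$ with
$$\|y-X\hat\theta\|^2\le\inf_{\theta\in Z}\|y-X\theta\|^2+\sigma^2.\tag{6}$$

## 4 Main Results

### 4.1 Upper bound for exact sources

**Assumption 1 (Target near the task subspace).** Some $v\in\mathcal V$ satisfies $\|\theta_T-v\|_\Sigma\le\epsilon$.

**Assumption 2 (Subgaussian inputs).** The rows of $X$ have the form $\Sigma^{1/2}\bar x$, where $\bar x$ is isotropic with subgaussian norm at most $\rho$.

**Assumption 3 (Generic tasks).** For each $i$, the conditional law of $\theta_i$ given $(\theta_j,\hat B_j)_{j<i}$ has a density on $\mathcal V$.

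**Note on Assumptions:** The first two assumptions come from [1]. The third replaces the diversity and target distribution assumptions made there. It holds, for example, when the tasks are drawn independently from any densities on $\mathcal V$ and the sources are trained separately. It also allows an adversary who knows $\mathcal V$ and $\theta_1,\dots,\theta_i$ to choose the free directions of $\hat B_i$.

**Lemma 1 (A small set contains the task subspace).** Suppose that the sources are exact and Assumption 3 holds. Then the set $Z$ of Section 3.1 satisfies $\dim Z^{[t]}\le2^{10t}$, and $\mathcal V\subseteq Z$ almost surely.

**Theorem 1 (Exact sources).** Suppose that the sources are exact and Assumptions 1–3 hold. Let $\delta\in(0,1)$ and $n\ge C\rho^4(q^*+\log(1/\delta))$. With probability at least $1-\delta$, the estimator of Sections 3.1 and 3.3 satisfies
$$\operatorname{EER}(\hat\theta)\lesssim\frac{\sigma^2}{n}\Big(q^*+\log\frac1\delta\Big)+\epsilon^2 .$$

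**Discussion:** This is the $n_S=\infty$ form of [1, Theorem 1], with $q$ replaced by $q^*$. The cost $m(k-1)$ of the free directions is divided by $m-l+1$. For $k=l=50$ and large $d$, the two dimensions compare as follows.

| $m$ | 50 | 51 | 59 | 99 | 1000 |
|---|---|---|---|---|---|
| worst-case $q$ | 2500 | 2549 | 2941 | 4901 | 49050 |
| $\lfloor q^*\rfloor$ | 2500 | 1299 | 339 | 147 | 101 |

### 4.2 Lower bounds

In this subsection the sources are exact and the target inputs are $N(0,I_d)$.

**Theorem 2 (All estimators).** Let $D=\min\{d,\lfloor q^*\rfloor\}$. Fix any estimator, and take suprema over instances satisfying Assumptions 1 and 3.

(a) If $n\ge D$, then even for $\epsilon=0$ and for every $x>0$,
$$\sup\ \mathbb P\big(\operatorname{EER}(\hat\theta)>x\big)\ \ge\ \mathbb P\Big(\sigma^2\frac{\chi^2_D}{\chi^2_{n-D+1}}>x\Big),$$
where the chi-squared variables are independent. The right side is at least $1/4$ at $x=\sigma^2D/(24n)$.

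(b) If $n\le d/2$, then $\sup\mathbb P(\operatorname{EER}(\hat\theta)\ge\epsilon^2/2)\ge1/4$.

The random variable on the right in (a) is exactly the excess risk of ordinary least squares in dimension $D$. Theorems 1 and 2 together give the minimax rate.

**Corollary 1.** Let $Cq^*\le n\le d/2$. The smallest excess risk that an estimator can guarantee with probability $0.9$ on all these instances is
$$\asymp\ \frac{\sigma^2}{n}\Big(l+\frac{m(k-1)}{m-l+1}\Big)+\epsilon^2 .$$

**Proposition 1 (Two barriers at $kl$).** Let $d\ge kl$ and $\theta_T=Vw_T$. In each of the following cases, every estimator considered has an instance on which
$$\mathbb E\operatorname{EER}(\hat\theta)\ge\frac{\sigma^2kl}{n+\sigma^2kl}.$$

(a) The estimator is affine in $y$, with coefficients that depend arbitrarily on $X,\hat B_1,\dots,\hat B_m$. The vectors $w_1,\dots,w_m,w_T$ are i.i.d. $N(0,I_l/l)$.

(b) The estimator is arbitrary and $l$ divides $m$. Assumption 3 is replaced by the conditions $\sum_iw_iw_i^\top=(m/l)I_l$ and $\mathbb Ew_Tw_T^\top=I_l/l$.

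**Discussion:** When $k\le l$, the rate $\sigma^2l/n$ of a learner who knows $\mathcal V$ is attainable precisely when $m-l+1\gtrsim k$. About $k$ extra models therefore make up for all the missing heads.

Both phases of [1] are affine in $y$, so part (a) applies to that method for every sample split. For example, take $\sigma=1$, $k=l$, $m\ge2l$ and $l\ll n\ll l^2$. Every affine method then has worst-case risk at least $1-o(1)$, which is no better than predicting zero. The risk in Theorem 1 tends to zero. Part (b) shows that the diversity and target assumptions of [1] do not by themselves allow this gain.

For $k\ge2$, these lower bounds also hold for every finite $n_S\ge d$, with $k-1$ in place of $k$. To see this, take an exact instance with $k-1$ columns and append the column $\hat\theta_i-\theta_i=X_i^\dagger z_i$. Then (2) holds, and the new column is independent of the rest of the instance.

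### 4.3 Upper bound for noisy sources

Fix a positive definite matrix $S\succeq\Sigma$, an integer $s\in\{l,\dots,m\}$, and numbers $\omega\ge1$ and $0<\eta\le R$. All of these are known to the learner.

**Assumption 4 (Common task distribution).** The matrix $W=[w_1,\dots,w_s]$ is fixed and has rank $l$. The vectors $w_{s+1},\dots,w_m,w_T$ are i.i.d. from an unknown law with $\mathbb E\|W^\dagger w_T\|^2\le\omega$. Assumption 1 holds with $v=Vw_T$.

**Assumption 5 (Separate training).** The triples $(\theta_i,\hat\theta_i,\hat B_i)$ satisfy (2) and, together with $w_T$, are mutually independent. The errors $\xi_i=\hat\theta_i-\theta_i$ have mean zero. Moreover, $\mathbb E\|\xi_i\|_S^2\le\eta^2$ and $\mathbb E\|\theta_i\|_S^2\le R^2$.

**Theorem 3 (Noisy sources).** Let Assumptions 2, 4 and 5 hold, and put
$$L=\log\frac{6ks\omega R}{\eta},\qquad \Lambda=L\Big(s+\frac{km}{m-s+1}\Big).$$
Suppose $n\ge C\rho^4\Lambda$. With the parameters given in Section 7, the estimator of Sections 3.2 and 3.3 satisfies, with probability at least $0.9$,
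$$\operatorname{EER}(\hat\theta)\lesssim\frac{\sigma^2\Lambda}{n}+\omega\eta^2+\epsilon^2 .$$

**Discussion:** No density is required here. Suppose that the first $s=O(l)$ tasks satisfy the diversity condition $\lambda_{\min}(WW^\top)\gtrsim s/l$, that $\mathbb E\|w_T\|^2\lesssim1$, and that $m\ge2s$. Then we may take $\omega=O(1)$, and $\Lambda\lesssim(k+l)L$.

Suppose also that the source designs are Gaussian with covariances $\Sigma_i\succeq r\Sigma$, the source noise has variance $\sigma^2$, and $n_S\ge2d+2$. Then $\mathbb E\xi_i\xi_i^\top=\sigma^2\Sigma_i^{-1}/(n_S-d-1)$. Taking $S=\Sigma$ gives
$$\operatorname{EER}(\hat\theta)\lesssim\frac{\sigma^2(k+l)L}{n}+\frac{\sigma^2d}{rn_S}+\epsilon^2 .$$
In [1, Theorem 1], the first term has $q$ in place of $(k+l)L$, and $q$ can be $\min\{d,mk\}$. The second term there has an extra factor of $k$ and a logarithm.

On the other hand, [1] needs neither a common task distribution nor knowledge of $\Sigma$. If only the extreme eigenvalues $\lambda_1$ and $\lambda_d$ of $\Sigma$ are known, the choice $S=\lambda_1I$ multiplies our second term by $\lambda_1/\lambda_d$.

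## 5 Proof for Exact Sources

We use the following matrix deviation inequality.

**Fact 1 ([15]).** Let $\bar X$ have $n$ independent isotropic rows with subgaussian norm at most $\rho$. Let $\Omega$ be a set of unit vectors, and let $g$ be a standard Gaussian vector. With probability at least $1-\delta$,
$$\sup_{u\in\Omega}\big|\,\|\bar Xu\|-\sqrt n\,\big|\lesssim\rho^2\Big(\mathbb E\sup_{u\in\Omega}|\langle g,u\rangle|+\sqrt{\log(2/\delta)}\Big).$$

### 5.1 Supporting results

The first lemma is a chain rule for dimension. It concerns product vectors $x\otimes f$ in a known subspace. Either $x$ lies in a small subspace fixed in advance, or partial knowledge of $x$ confines $f$ to a much smaller subspace.

**Lemma 2.** Let $\mathcal H\subseteq\mathcal T\otimes\mathcal F$ be nonzero and let $M>0$. Write $\phi(\mathcal U)=\dim(\mathcal H\cap(\mathcal U\otimes\mathcal F))$, and let $\mathcal E$ maximize $\phi(\mathcal U)-\dim\mathcal H\,\dim\mathcal U/M$ over subspaces $\mathcal U\subseteq\mathcal T$. Then $\dim\mathcal E\le M$. Moreover, for every subspace $\mathcal P\subseteq\mathcal T$,
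$$\dim\operatorname{span}\{f:\ x\otimes f\in\mathcal H\text{ for some }x\in\mathcal P\setminus\mathcal E\}\le\frac{(\dim\mathcal P)^2\dim\mathcal H}{M}.$$

*Proof.* Comparing $\mathcal E$ with the zero subspace gives $\dim\mathcal H\,\dim\mathcal E/M\le\phi(\mathcal E)\le\dim\mathcal H$. This proves the first claim. Comparing $\mathcal E$ with $\mathcal E+\mathcal P$ gives
$$\phi(\mathcal E+\mathcal P)-\phi(\mathcal E)\le\dim\mathcal H\,\dim\mathcal P/M .$$

Let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$. Apply $\Pi\otimes I$ to $\mathcal H\cap((\mathcal E+\mathcal P)\otimes\mathcal F)$, and call the image $\mathcal G$. The kernel is $\mathcal H\cap(\mathcal E\otimes\mathcal F)$, so
$$\dim\mathcal G\le\dim\mathcal H\,\dim\mathcal P/M,\qquad \mathcal G\subseteq(\Pi\mathcal P)\otimes\mathcal F .$$

Contract the first factor of each element of a basis of $\mathcal G$ with each element of a basis of $\Pi\mathcal P$. The results span a subspace of $\mathcal F$ of dimension at most $\dim\mathcal P\,\dim\mathcal G$. Now suppose $x\in\mathcal P\setminus\mathcal E$ and $x\otimes f\in\mathcal H$. Then $\Pi x\otimes f\in\mathcal G$ and $\Pi x\ne0$. Contracting with $\Pi x$ shows that $f$ lies in that subspace. ∎

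**Lemma 3.** Let $t\ge1$ be an integer. Fix $\theta_T$, a set $Z$ with $\dim Z^{[t]}\le2^{10t}$, and a point $\theta_0\in Z$. Suppose that Assumption 2 holds and $n\ge C\rho^4(t+\log(1/\delta))$. With probability at least $1-\delta$, every solution of (6) satisfies
$$\operatorname{EER}(\hat\theta)\lesssim\frac{\sigma^2(t+\log(1/\delta))}{n}+\|\theta_0-\theta_T\|_\Sigma^2 .$$

*Proof.* **Translation.** We first show that $\dim Z^{[j]}\le\dim Z^{[t]}$ for $1\le j\le t$. Suppose the tensors $u_i^{\otimes j}$ are linearly independent, and choose a vector $e$ with $\langle e,u_i\rangle\ne0$ for all $i$. Contracting a relation among the $u_i^{\otimes t}$ with $e^{\otimes(t-j)}$ shows that the relation is trivial.

By the binomial expansion, $(\theta-\theta_0)^{\otimes t}$ is a fixed linear function of $(\theta^{\otimes j})_{j=0}^t$. Hence
$$\dim(Z-\theta_0)^{[t]}\le(t+1)2^{10t}\le2^{11t}.$$

**Gaussian width.** For a matrix $A$, let $\Omega_A$ be the set of normalized nonzero vectors of $A(Z-\theta_0)$. Then $\dim\Omega_A^{[t]}\le2^{11t}$. Let $(T_j)$ be an orthonormal basis of this space of symmetric tensors. Put $\zeta=(g+\mathrm ig')/\sqrt2$, where $g$ and $g'$ are independent standard Gaussian vectors.

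Wick's formula gives $\mathbb E|\langle T_j,\zeta^{\otimes t}\rangle|^2=t!$. For $u\in\Omega_A$, Cauchy–Schwarz gives $|\langle u,\zeta\rangle|^{2t}\le\sum_j|\langle T_j,\zeta^{\otimes t}\rangle|^2$. Since $\langle u,g\rangle^2\le2|\langle u,\zeta\rangle|^2$, Jensen's inequality yields
$$\mathbb E\sup_{u\in\Omega_A}\langle u,g\rangle^2\le2\,(t!\,2^{11t})^{1/t}\le2^{12}t.\tag{7}$$

**Least squares.** Put $\Delta=\theta_T-\theta_0$. With probability at least $1-\delta$, the following hold for all $u\in Z-\theta_0$:
$$\|Xu\|\ge\tfrac12\sqrt n\,\|u\|_\Sigma,\qquad\|X\Delta\|\le2\sqrt n\,\|\Delta\|_\Sigma,\qquad\langle z,Xu\rangle\lesssim\sigma\sqrt{t+\log(1/\delta)}\,\|Xu\| .$$
The first follows from Fact 1 and (7) with $A=\Sigma^{1/2}$. The second is Fact 1 for a single vector. The third follows, conditionally on $X$, from (7) with $A=X$ and Gaussian concentration.

For $u=\hat\theta-\theta_0$, inequality (6) gives $\|Xu\|^2\le2\langle z+X\Delta,Xu\rangle+\sigma^2$. Therefore
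$$\sqrt n\,\|u\|_\Sigma\le2\|Xu\|\lesssim\sigma\sqrt{t+\log(1/\delta)}+\sqrt n\,\|\Delta\|_\Sigma .$$
The claim follows because $\hat\theta-\theta_T=u-\Delta$. ∎

### 5.2 Proof of Lemma 1

By (1), $q^*\ge\max\{k,l\}$ and
$$(m-l+1)\,q^*\ge k+l-1+(k-1)(l-1)=kl.$$
Hence $t\ge\max\{k,l,J\}$ and $tJ\ge kl$.

**Dimension bounds.** Write the vectors in (3) as $u_j=\sum_{i\le l}\alpha_{ji}\hat B_ia_i$. The tensor in (3) is then a polynomial map. It is homogeneous of degree $tJ$ in $(a_1,\dots,a_l)\in\mathbb R^{kl}$, and of degree $t$ in each $\alpha_j\in\mathbb R^l$. Counting monomials,
$$\dim\mathcal H_1\le\binom{tJ+kl-1}{tJ}\binom{t+l-1}{t}^J\le2^{tJ+kl+J(t+l)}\le2^{4tJ}.$$
Similarly, $\dim\mathcal P_j\le\binom{t+k-1}{t}\le2^{2t}$. Lemma 2 with $M=2^{9t}$ now gives
$$\dim\mathcal E_j\le2^{9t},\qquad\dim\mathcal H_{j+1}\le2^{-5t}\dim\mathcal H_j.\tag{8}$$
These bounds are trivial if $\mathcal H_j=0$. In particular, $\dim Z^{[t]}\le J2^{9t}\le2^{10t}$.

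**Some task is captured.** The construction uses only sources $1,\dots,l+J-1$. For the analysis, let $\theta_{l+J}$ denote a fresh standard Gaussian vector on $\mathcal V$. Put $x_j=\theta_{l+j}^{\otimes t}$ for $j\le J$. Define $\mathcal H_{J+1}\subseteq\mathbb R$ by (4) with $\mathcal P_J=\operatorname{span}\{x_J\}$. Then (8) also holds for $j=J$. So $\dim\mathcal H_{J+1}\le2^{-tJ}<1$, which means $\mathcal H_{J+1}=0$.

By Assumption 3, $\theta_1,\dots,\theta_l$ span $\mathcal V$ almost surely. Taking $a_1,\dots,a_l$ in (3) to be their heads shows that $x_1\otimes\cdots\otimes x_J\in\mathcal H_1$.

Suppose $x_j\notin\mathcal E_j$ for every $j$. Since $x_j\in\mathcal P_j$, induction on (4) gives $x_{j+1}\otimes\cdots\otimes x_J\in\mathcal H_{j+1}$. At $j=J$ this says $1\in\mathcal H_{J+1}$, a contradiction. So almost surely $x_j\in\mathcal E_j$ for some $j$.

**All of $\mathcal V$ is captured.** The space $\mathcal E_j$ depends only on $\hat B_1,\dots,\hat B_{l+j-1}$. Condition on the first $l+j-1$ sources. If $\mathcal V^{[t]}\not\subseteq\mathcal E_j$, then $\{u\in\mathcal V:u^{\otimes t}\in\mathcal E_j\}$ lies in the zero set of a nonzero polynomial on $\mathcal V$. Since $\theta_{l+j}$ has a conditional density, it falls in this set with probability zero.

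Thus, almost surely, $x_j\in\mathcal E_j$ implies $\mathcal V^{[t]}\subseteq\mathcal E_j$ for each $j$. By the previous step this inclusion holds for some $j$, and so $\mathcal V\subseteq Z$. ∎

### 5.3 Proof of Theorem 1

Condition on the sources. By Lemma 1, the vector $v$ of Assumption 1 lies in $Z$ almost surely. Apply Lemma 3 with $\theta_0=v$, and use $t\le2q^*$. ∎

## 6 Proof for the Lower Bounds

We use two classical results.

**Fact 2 (Pieri's rule; [16, Chapter 4]).** Consider the Grassmannian of $a$-dimensional subspaces of $\mathbb C^{a+b}$. Its cohomology has a basis of classes $[\lambda]$, indexed by the Young diagrams in a rectangle with $a$ rows and $b$ columns. For $1\le c\le b$, the subspaces that meet a fixed $(b+1-c)$-dimensional subspace nontrivially form a closed subvariety of class $[c]$. The product $[\lambda]\cdot[c]$ is the sum of all diagrams in the rectangle obtained from $\lambda$ by adding $c$ boxes, no two in the same column. Closed subvarieties whose classes have nonzero product have a common point.

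**Fact 3 (Anderson [17]).** If $G$ is a centered Gaussian vector, then $\mathbb P(\|G-u\|^2>x)\ge\mathbb P(\|G\|^2>x)$ for all $u$ and $x$.

### 6.1 The hard instance

Work in the first $D$ coordinates, and note that $D\ge\max\{k,l\}$. Draw
$$A\in\mathbb R^{D\times l},\qquad g_0,\dots,g_m\in\mathbb R^l,\qquad G_i\in\mathbb R^{D\times(k-1)},\qquad Q_i\in\mathbb R^{k\times k},$$
all with independent standard Gaussian entries. Set
$$\mathcal V=\mathcal C(A),\qquad\theta_i=Ag_i,\qquad\hat B_i=[\theta_i,\ G_i]\,Q_i,\qquad v_0=Ag_0.\tag{9}$$
For almost every $A$, the sources are exact and satisfy Assumption 3. Each source adds random directions to its task and changes basis at random.

**Lemma 4.** The tuple $(\hat B_1,\dots,\hat B_m,v_0)$ has a density on $\mathbb R^{Dkm+D}$.

*Proof.* Equation (9) defines a polynomial map $\Psi$ from the Gaussian variables to this tuple. We first show that, over $\mathbb C$, the image of $\Psi$ contains a nonempty open set.

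Take generic complex $(B_1,\dots,B_m,v_0)$. It suffices to find an $l$-dimensional subspace that contains $v_0$ and meets every $\mathcal C(B_i)$ nontrivially. Indeed, we can then let $A$ be a basis of this subspace and choose a nonzero $Ag_i\in\mathcal C(B_i)$. We complete it to a basis $[Ag_i,G_i]$ of $\mathcal C(B_i)$ and solve for $Q_i$.

Put $c=D-l-k+1$. If $c\le0$, every $l$-dimensional subspace containing $v_0$ works.

If $c\ge1$, then $l\ge2$ by (1). Pass to the quotient $\mathbb C^D/\mathbb Cv_0$, in which each $\mathcal C(B_i)$ still has dimension $k$. We need an $(l-1)$-dimensional subspace of the quotient that meets all $m$ images nontrivially; its preimage is then the required subspace. Apply Fact 2 with $a=l-1$ and $b=D-l$, so that $b+1-c=k$. It is enough to show that $[c]^m\ne0$.

The inequality $D\le q^*$ says $(m-l+1)(D-l)\le m(k-1)$, which rearranges to
$$mc\le(l-1)(D-l).$$
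So we can fill the rectangle row by row, $c$ boxes at a time, for $m$ steps. Since $c\le D-l$, no step puts two boxes in one column. All coefficients in Pieri's rule are nonnegative, so the resulting diagram has a positive coefficient in $[c]^m$. This proves the claim about the image.

By Sard's theorem, the complex Jacobian of $\Psi$ has full row rank at some point. One of its maximal minors is therefore a nonzero polynomial, and this minor is nonzero at almost every real point. So the real map $\Psi$ is a submersion almost everywhere. Such a map sends absolutely continuous measures to absolutely continuous measures. ∎

### 6.2 Proof of Theorem 2

**Part (a).** Use (9) with $\theta_T=\kappa v_0$, where $\kappa>0$. The supremum over instances is at least the probability under this prior.

Let $e\sim N(0,\tau^2I_D)$ be independent of everything else, and let $p$ be the density from Lemma 4. Write $\hat B=(\hat B_1,\dots,\hat B_m)$. The total variation distance between $(\hat B,\kappa v_0)$ and $(\hat B,\kappa v_0+e)$ is at most
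$$\mathbb E\,\|p(\cdot,\cdot-e/\kappa)-p\|_{L^1}.$$
This tends to zero as $\kappa\to\infty$, by continuity of translation in $L^1$ and dominated convergence. Given $(\hat B,\theta_T)$, the probability that the estimator has loss above $x$ is a fixed function with values in $[0,1]$. We may therefore replace $\theta_T$ by $\kappa v_0+e$, at a cost that vanishes as $\kappa\to\infty$.

Let $X_D$ consist of the first $D$ columns of $X$. After the replacement, the law of $\theta_T$ given $(\hat B,v_0,X,y)$ is Gaussian with covariance
$$\Gamma=(\tau^{-2}I+\sigma^{-2}X_D^\top X_D)^{-1}.$$
By Fact 3, the loss exceeds $x$ with probability at least $\mathbb P(g^\top\Gamma g>x)$, where $g\sim N(0,I_D)$ is independent of $X$.

Let $\kappa\to\infty$ and then $\tau\to\infty$. The variable $g^\top\Gamma g$ increases to $\sigma^2g^\top(X_D^\top X_D)^{-1}g$. By rotation invariance and the Schur complement formula, this has the law of $\sigma^2\chi_D^2/\chi^2_{n-D+1}$.

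Finally, Chernoff's bound gives $\mathbb P(\chi_D^2\le D/12)\le(\exp(1)/12)^{D/2}<1/2$. Markov's inequality gives $\mathbb P(\chi^2_{n-D+1}\le2n)\ge1/2$. By independence, the ratio exceeds $D/(24n)$ with probability at least $1/4$.

**Part (b).** Fix any admissible sources, and draw $\theta_T$ uniformly from the sphere of radius $\epsilon$. Assumption 1 holds with $v=0$. Let $\theta^\perp$ be the projection of $\theta_T$ onto $\ker X$. Since $\dim\ker X\ge d/2$, we have $\|\theta^\perp\|^2\ge\epsilon^2/2$ with probability at least $1/2$.

Given the observations and $\|\theta^\perp\|$, the vector $\theta^\perp$ is symmetric. So $\langle\hat\theta,\theta^\perp\rangle\le0$ with conditional probability at least $1/2$. On that event the loss is at least $\|\theta^\perp\|^2$. ∎

### 6.3 Proof of Proposition 1

Identify the first $kl$ coordinates with $\mathbb R^k\otimes\mathbb R^l$, and let $X'$ consist of the corresponding columns of $X$. Under the prior $\theta_T\sim N(0,I_{kl}/(kl))$ with no side information, the Bayes risk is
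$$\mathbb E\operatorname{Tr}\big(kl\,I+\sigma^{-2}X'^\top X'\big)^{-1}\ge\frac{kl}{kl+n/\sigma^2},\tag{10}$$
where the inequality is Jensen's.

**Part (a).** Draw $a$ uniformly from the unit sphere of $\mathbb R^k$, and put
$$V=a\otimes I_l,\qquad\theta_i=a\otimes w_i,\qquad\hat B_i=I_k\otimes w_i .$$
Then $\hat B_ia=\theta_i$, so the sources are exact. The target $\theta_T=a\otimes w_T$ is independent of the representations. It has mean zero and covariance $I_{kl}/(kl)$. Given $X$ and the representations, the expected loss of an affine estimator depends only on these two moments. It therefore equals the loss under the Gaussian prior, which is at least (10). Some value of $a$ has risk at least this average.

**Part (b).** Draw independent uniform unit vectors $a_1,\dots,a_l\in\mathbb R^k$. Let $V$ have columns $a_j\otimes e_j$, where $e_j$ is the $j$th standard basis vector of $\mathbb R^l$. For each $j$, give $m/l$ of the sources $w_i=e_j$ and $\hat B_i=I_k\otimes e_j$. These representations are deterministic.

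Let the coordinates of $w_T$ be independent and symmetric, with squares distributed as $\chi_k^2/(kl)$. The conditions of (b) hold, and $Vw_T\sim N(0,I_{kl}/(kl))$. So (10) bounds the average risk of every estimator from below. ∎

## 7 Proof for Noisy Sources

We now prove Theorem 3. Change coordinates and rescale the labels so that $S=I$ and $R=1$. Then $\Sigma\preceq I$ and $\eta\le1$. Run the construction of Section 3.2 with
$$h=\frac{\eta}{ks},\qquad\gamma=\frac{\eta\sqrt\omega}{\Lambda},\qquad N=\lceil e^{405\Lambda}\rceil .$$
Note that $\Lambda\ge1$. Write $w_{m+1}=w_T$ and $\theta_{m+1}=u_{m+1}=v$.

### 7.1 Rounding the true heads

For $i\le m$, round each coordinate of the head $\hat B_i^\top\hat\theta_i$ toward zero to obtain $b_i\in h\mathbb Z^k$. Put $u_i=\hat B_ib_i$. By (2),
$$\|u_i-\hat\theta_i\|\le h\sqrt k,\qquad\mathbb E\|b_i\|^2\le4,\qquad\mathbb E\|u_i-\theta_i\|\le2\eta.\tag{11}$$

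Let $U^*=[u_1,\dots,u_s]$. For $s<i\le m+1$, put $\alpha_i=W^\dagger w_i$ and round it toward zero to obtain $\beta_i\in h\mathbb Z^s$. Since $\theta_i=\sum_{j\le s}\alpha_{ij}\theta_j$,
$$U^*\beta_i-\theta_i=U^*(\beta_i-\alpha_i)+\sum_{j\le s}\alpha_{ij}(u_j-\hat\theta_j)+\sum_{j\le s}\alpha_{ij}\xi_j .$$
The three terms have expected norms at most $2hs$, $h\sqrt{ks\omega}$ and $\eta\sqrt\omega$. The last bound uses that $\xi_1,\dots,\xi_s$ are centered, independent, and independent of $\alpha_i$. Hence
$$\mathbb E\|U^*\beta_i-\theta_i\|\le4\eta\sqrt\omega.\tag{12}$$

Since $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<4$, we have $-\log\psi_p(b)\le2p\log(2+2\|b\|/h)$. Jensen's inequality then gives
$$\mathbb E[-\log\psi_k(b_i)]\le2kL,\qquad\mathbb E[-\log\psi_s(\beta_i)]\le2sL.\tag{13}$$

### 7.2 Proof of Theorem 3

Keeping only the term $b=b_i$ in (5) gives
$$\mu_i(U^*)\ge\mu_{i-1}(U^*)\,\psi_k(b_i)\,\frac{K(u_i\mid U^*)}{p_{i-1}(u_i)}\qquad(s<i\le m).$$
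We also have $\mu_s(U^*)=\prod_{i\le s}\psi_k(b_i)$ and $p_m(u_{m+1})\ge\mu_m(U^*)K(u_{m+1}\mid U^*)$. Multiply these relations, and keep only the term $\beta=\beta_i$ in $K(u_i\mid U^*)$. This yields
$$\sum_{i=s+1}^{m+1}\log\frac1{p_{i-1}(u_i)}\le\sum_{i=1}^m\log\frac1{\psi_k(b_i)}+\sum_{i=s+1}^{m+1}\Big(\log\frac1{\psi_s(\beta_i)}+\frac{\|u_i-U^*\beta_i\|}{\gamma}\Big).$$

Each function $-\log p_i$ is $1/\gamma$-Lipschitz. Replacing $u_i$ by $\theta_i$ on both sides therefore costs at most $2\|u_i-\theta_i\|/\gamma$ for each $i>s$. Take expectations and use (11)–(13):
$$\frac1{m-s+1}\sum_{i=s+1}^{m+1}\mathbb E\log\frac1{p_{i-1}(\theta_i)}\le2\Lambda+\frac{4\eta+4\eta\sqrt\omega}{\gamma}\le10\Lambda .$$

The function $p_{i-1}$ depends only on the first $i-1$ sources. The vectors $\theta_i$ and $v$ have the same law, and each is independent of those sources. So we may replace $\theta_i$ by $v$ in each expectation.

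Let $\bar p$ be the average of $p_s,\dots,p_m$. By the definition of $\pi$,
$$\bar p(v)=\int e^{-\|v-\theta\|/\gamma}\,\pi(d\theta)\le1 .$$
Convexity of $-\log$ gives $\mathbb E[-\log\bar p(v)]\le10\Lambda$. By Markov's inequality, $\bar p(v)\ge e^{-400\Lambda}$ with probability at least $39/40$. On this event,
$$\pi\{\theta:\|\theta-v\|\le401\Lambda\gamma\}\ge e^{-400\Lambda}-e^{-401\Lambda}\ge e^{-401\Lambda}.$$
The $N$ draws all miss this ball with probability at most $\exp(-e^{4})<1/40$.

So, with probability at least $0.95$, some $\theta_0\in Z$ satisfies
$$\|\theta_0-\theta_T\|_\Sigma\le401\eta\sqrt\omega+\epsilon .$$
For $t=\lceil60\Lambda\rceil$ we have $\dim Z^{[t]}\le N\le2^{10t}$. Condition on $Z$ and the target task, and apply Lemma 3 with $\delta=0.05$. ∎

## 8 Conclusion

For exact sources with generic tasks, regression from $m$ representations without heads has effective dimension $l+m(k-1)/(m-l+1)$, up to universal constants. Additional models reduce this dimension even though they enlarge the joint span. Affine methods cannot go below $kl$, and neither can any method under task diversity alone.

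Two questions remain open. The first is whether a polynomial-time estimator can reach dimension $O(k+l)$ for arbitrary free directions. The second is the exact rate for noisy sources. We do not know whether the logarithm and the knowledge of $S$ in Theorem 3 are necessary, or whether its source error term can be made to decay with $m$.
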